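# Hysteresis and Critical Mass in Linguistic Monoculture under Learned Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalization is a natural remedy for the loss of stylistic variety among authors who share a language model. However, a model has to learn how to personalize from the same text that it is homogenizing. We study authors who adapt to the loss-minimizing next-token predictor with context length $k$, retrained on their current writing, while keeping a weight $\varepsilon$ on their own preferred styles. We obtain three thresholds, each tight up to constant factors. Diversity can be sustained with context of order $\log(1/\varepsilon)$. It becomes robust at order $1/\varepsilon$. It is restored from monoculture only at order $1/\varepsilon^2$. Between the outer thresholds, diversity and monoculture are both stable. In that range, for any finite set of style communities, the smallest fraction of authors whose initial styles can tip everyone into permanent monoculture is $\Theta(\min\{1,\varepsilon k\})$. At logarithmic context we also identify all stable equilibria: they correspond to the partitions of the authors into dialects that are separated in Chernoff information. Finally, monoculture persists under every calibrated model whose loss is within a small multiple of $1/k$ of optimal, and this order is tight.

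**Keywords:** Linguistic monoculture, In-context personalization, Hysteresis, Critical mass

## 1 Introduction

Authors who write with a large language model (LLM) absorb some of its habits, and their text then trains its successors. Thejaswi, Kulshreshta and Oettershagen [1] model this loop by treating authors and models as distributions over linguistic features. In their analysis a shared model compresses the differences between authors, and personalized models protect those differences. The strength of personalization is a free parameter $\rho$, and every trajectory converges to a unique equilibrium. Lost diversity is therefore as easy to recover as it was to keep.

For a model that personalizes from its context, $\rho$ is not free. The model attends to an author's earlier text only to the extent that this improved prediction during training. When authors write alike, it learns to disregard their differences, which makes them write more alike. This leads to our question.

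> **When personalization is learned from the population it influences, how much context keeps the population diverse, how robust is that diversity, and how much context brings it back after it is lost?**

We keep the author update of [1] and replace the prescribed personalization rule by the exact minimizer of next-token log loss. Our contributions are listed below, and all proofs are in the appendices.

1. **An exponential gap between keeping and restoring diversity.** Uniformly over populations of any size, the context needed is $\Theta(\log(1/\varepsilon))$ for the first task and $\Theta(1/\varepsilon^2)$ for the second (Theorem 3).

2. **A classification of stable equilibria.** At logarithmic context, stable equilibria correspond exactly to sufficiently separated partitions of the authors. This gives the sharp constant in the first threshold (Theorem 4).

3. **The critical mass for monoculture.** A minority of size $\Theta(\min\{1,\varepsilon k\})$ is necessary and sufficient to cause a total and permanent collapse. Its members follow the ordinary update rule and differ only in where they start (Theorem 5).

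4. **A conflict between accuracy and recovery.** For $1/\varepsilon\ll k\ll1/\varepsilon^2$, a crude counting predictor restores diversity, while every sufficiently accurate calibrated predictor preserves monoculture (Proposition 8).

**Related work.** The closest works are [1] and Castro, Gao and Martin [2].

*Bayesian assistants.* The idea of an assistant whose prior is refitted to its users' outputs is due to [2]. There, users send Gaussian signals about a scalar preference and choose their precision. That paper proves a homogenization spiral and shows that rapidly falling interaction costs can restore diversity. Our model sees only an author's current text, which it has already influenced. This feedback produces the multiple equilibria and thresholds studied here. We take the Bayesian reading of in-context learning from Xie et al. [3].

*Recursive training.* Retraining on generated text can erase rare features [4], and Riis [5] characterizes the fixed points of $n$-gram ecosystems. Wei et al. [6] prove lock-in when a model co-evolves with a preference vector. These results concern an aggregate distribution. In our setting the aggregate always converges to the mean preferred style, and what collapses is the variation between authors.

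*Iterated learning.* The kernel that draws a text and then resamples its author from the posterior is that of Griffiths and Kalish [7]. Chazelle and Wang [8] show that growing sample sizes can sustain a language under this kernel, a precedent for our first threshold. In those works the hypotheses and the prior are fixed, whereas here the hypotheses move.

*Opinion dynamics.* Our mechanism is a Friedkin–Johnsen system [9] with state-dependent weights, and it forms clusters as bounded-confidence models do [10]. It is known that a few bridging agents can merge clusters [11, 12], and that coalitions can steer linear dynamics through their initial opinions [13]. Theorem 5 determines how heavy a bridge must be when every agent is also pulled back to a preferred position.

## 2 A Mathematical Framework for Learned Personalization

Fix $m\ge2$ features and $\tau\in(0,1/m)$. Let $\Delta_\tau$ be the set of distributions on $[m]$ with all coordinates at least $\tau$. A *population* has $n$ authors, with weights $w_i>0$ summing to one and preferred styles $r_i\in\Delta_\tau$. A *profile* $p\in\Delta_\tau^n$ lists their current styles. With $|\cdot|$ the Euclidean norm, write

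$$\bar p=\sum_iw_ip_i,\qquad \|p\|^2=\sum_iw_i|p_i|^2,\qquad \|p\|_\infty=\max_i|p_i|,\qquad \operatorname{diam}p=\max_{i,j}|p_i-p_j|.$$

We measure diversity by $V(p)=\|p-\bar p\|^2$. For equal weights this is the quadratic diversity of [1] times $(n-1)/n$. On $\Delta_\tau$ it is also within constant factors of their Jensen–Shannon diversity.

### 2.1 The author–LLM interaction mechanism

A training document is produced by drawing an author $I\sim w$ and then $k+1$ independent tokens from $p_I$, where $k\ge1$. The model predicts the last token from the first $k$, denoted $X$. Write $P_u=u^{\otimes k}$, and let $\mathbb E_u$ be expectation under $X\sim P_u$. We abbreviate $P_{p_i}$ and $\mathbb E_{p_i}$ to $P_i$ and $\mathbb E_i$. Expected log loss is uniquely minimized by

$$q(x)=\sum_j\pi_j(x)\,p_j,\qquad \pi_j(x)=\frac{w_jP_j(x)}{M(x)},\qquad M=\sum_jw_jP_j.$$

Author $i$ prompts the model with their own text, so the style suggested to them is $B_i(p)=\mathbb E_i\,q(X)$.

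**Interaction Mechanism (Learned personalization).** Given an adaptation rate $\alpha\in(0,1]$ and a conformity level $\lambda=1-\varepsilon$, with $0<\varepsilon\le1/2$, styles evolve by

$$p_i^{t+1}=(1-\alpha)\,p_i^t+\alpha\big(\varepsilon r_i+\lambda B_i(p^t)\big).\tag{1}$$

This is the personalized mechanism of [1] with no model retention, and with $B_i(p)$ in place of $\rho p_i+(1-\rho)\bar p$. Small $\varepsilon$ is the regime that their conformity game selects when legibility is strongly rewarded.

The set $\Delta_\tau^n$ is invariant under (1). An equilibrium is *stable* if the Jacobian of (1), acting on directions tangent to the simplices, has spectral radius below one. It is *unstable* if the spectral radius exceeds one.

A trajectory *collapses* if $\limsup_t\|p^t-\bar r\|_\infty\le3\varepsilon$. Its limiting diversity is then $O(\varepsilon^2)$, the order obtained in [1] with no personalization at all.

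Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m$ and $\tau$. Their values may change from line to line.

## 3 Convergence, Dialects and Hysteresis

We first construct equilibria and describe when trajectories are trapped in monoculture. We then combine the two results.

### 3.1 Dialect equilibria

Let $\mathcal P$ be a partition of the authors. A block $A$ has weight $w_A=\sum_{i\in A}w_i$ and centroid $r_A=\sum_{i\in A}w_ir_i/w_A$. Let $\Pi$ be the operator that replaces each entry of a profile by the weighted mean of its block. Define

$$\operatorname{Ch}(u,u')=-\log\min_{0\le s\le1}\sum_{f\in[m]}u_f^{1-s}(u'_f)^{s},\qquad \operatorname{sep}(\mathcal P)=\min_{A\ne A'}\operatorname{Ch}(r_A,r_{A'}).$$

Here $\operatorname{Ch}$ is the Chernoff information. The one-block partition has $\operatorname{sep}=\infty$.

**Proposition 1.** *There are $\gamma\in(0,1)$ and $C_0$, depending only on $m,\tau$, with the following property. Suppose that $\varepsilon\sqrt k\le\gamma/3$ and*

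$$k\operatorname{sep}(\mathcal P)\ge\log\frac1\varepsilon+2\log\frac1{\min_Aw_A}+C_0\sqrt k.\tag{2}$$

*Then the set*

$$U_{\mathcal P}=\Big\{p\in\Delta_\tau^n:\ \|\Pi(p-r)\|_\infty\le\gamma/\sqrt k,\ \ \|p-\Pi p\|_\infty\le\gamma/\sqrt k\Big\}$$

*contains exactly one equilibrium $p^{\mathcal P}$. It is stable and attracts all of $U_{\mathcal P}$. For the one-block partition this equilibrium, denoted $p^{\rm mono}$, satisfies $\|p^{\rm mono}-\bar r\|_\infty\le3\varepsilon$.*

We call the blocks *dialects*. The model recognizes an author's dialect but cannot tell its members apart. The members of a dialect need not have similar preferences.

### 3.2 Lock-in

**Proposition 2.** *There is $c_1=c_1(m,\tau)>0$ such that, if $d=\operatorname{diam}p^t$ satisfies*

$$\varepsilon\sqrt k\;e^{kd^2/\tau}\le c_1$$

*at some time $t$, then the trajectory converges to $p^{\rm mono}$.*

For short contexts this condition holds at every profile. For long contexts it holds once the population has contracted to the scale $1/\sqrt k$, provided that $\varepsilon\sqrt k$ is small.

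### 3.3 Keeping and restoring diversity

**Theorem 3.** *For every $\delta>0$ there are $c,C,\varepsilon_0>0$, depending only on $m,\tau,\delta$, such that the following holds for all $\varepsilon\le\varepsilon_0$, all $\alpha$ and all populations.*

1. *If $k\le c\log(1/\varepsilon)$, every trajectory converges to $p^{\rm mono}$.*
2. *If $C\log(1/\varepsilon)\le k\le c/\varepsilon^2$, then $p^{\rm mono}$ is a stable equilibrium, and there is also a stable equilibrium with $\|p-r\|\le\delta$.*
3. *If $k\ge C/\varepsilon^2$, every trajectory satisfies $\limsup_t\|p^t-r\|\le\delta$.*

The gap has a simple source. Distinct dialects are confused with probability exponentially small in $k$, and this probability only needs to fall below $\varepsilon$. In monoculture, authors differ by order $\varepsilon$, and detecting such differences takes order $1/\varepsilon^2$ tokens.

### 3.4 All stable equilibria at logarithmic context

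**Theorem 4.** *Fix a population and $\alpha$. Let $k=k(\varepsilon)$ satisfy $k/\log(1/\varepsilon)\to\kappa\in(0,\infty)$ as $\varepsilon\to0$, and assume that $\kappa\operatorname{sep}(\mathcal P)\ne1$ for all partitions. For all sufficiently small $\varepsilon$, the stable equilibria are exactly the profiles $p^{\mathcal P}$ with*

$$\kappa\operatorname{sep}(\mathcal P)>1.$$

*These profiles are distinct, and every other equilibrium is unstable.*

A stable alternative to monoculture therefore appears exactly when $\kappa$ passes $1/\max\operatorname{sep}(\mathcal P)$, where the maximum is over partitions with at least two blocks. If disjoint groups of authors have distinct centroids and $\kappa$ is large, every partition is stable. The number of stable equilibria is then the $n$th Bell number.

**Summary.** Over an exponentially wide range of context lengths, the outcome depends on the starting profile. The next section measures how large a disturbance is needed to change it.

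## 4 The Critical Mass for Monoculture

A *community structure* consists of distinct styles $z_1,\dots,z_\ell\in\Delta_\tau$, with $\ell\ge2$, and positive shares $W_1,\dots,W_\ell$ summing to one. A finite population *realizes* it if, for each $a$, the authors with $r_i=z_a$ have total weight $W_a$. An author is *displaced* if $p_i^0\ne r_i$.

In this section and Appendix C, constants may also depend on the community structure. They never depend on $n$, $\alpha$, $k$ or $\varepsilon$.

**Definition.** The *critical mass* $\eta^*$ is the infimum of the total weight of displaced authors, taken over all realizations and all initial profiles whose trajectory collapses. If no trajectory collapses, $\eta^*=\infty$.

**Theorem 5.** *For every community structure there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $\alpha$,*

$$\eta^*=\begin{cases}0,& k\le c\log(1/\varepsilon),\\[2pt] \Theta\big(\min\{1,\varepsilon k\}\big),& C\log(1/\varepsilon)\le k\le c/\varepsilon^2,\\[2pt] \infty,& k\ge C/\varepsilon^2.\end{cases}$$

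Thus for $\log(1/\varepsilon)\ll k\ll1/\varepsilon$, diversity is stable and yet a vanishing fraction of the authors can destroy it permanently. The middle case follows from two matching bounds.

### 4.1 Small minorities cannot tip the population

**Proposition 6.** *There are $c,C,\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$ and $k\ge C\log(1/\varepsilon)$, and let the displaced weight be $\eta\le c\min\{1,\varepsilon k\}$. Then every undisplaced author satisfies, at all times,*

$$|p_i^t-r_i|\le C\Big(\eta+\frac{\eta}{\varepsilon k}+\varepsilon\Big)\le\frac1{10}\min_{a\ne b}|z_a-z_b|.$$

### 4.2 A minority of matching size can

**Proposition 7.** *There are $\eta_0,c_2>0$ such that, if $\varepsilon\sqrt k\le c_2$ and $8\varepsilon k/\tau\le\eta\le\eta_0$, then some realization has an initial profile with displaced weight at most $\eta$ whose trajectory converges to $p^{\rm mono}$.*

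The proof spreads the minority along a curve through all the communities. The difficulty is that such a curve tends to break into separate dialects. We use a fixed-point theorem to choose a density that is proportional to a bound on the stretching that this same density will cause. An entropy inequality then forces the curve to shrink. A separate argument shows that the communities remain attached to it.

## 5 Quantitative Comparison with Fixed Personalization

Real models do not attain the minimum loss. Call a predictor $\tilde q$ *calibrated* at $p$ if $\mathbb E\,\tilde q(X)=\bar p$, so that it reproduces the overall feature frequencies. Let $\hat x$ be the vector of feature frequencies in the context $x$.

**Proposition 8.** *There is $c_3=c_3(m,\tau)>0$ such that the following holds.*

1. *Let $\varepsilon\sqrt k\le c_3$. Suppose that each step of (1) uses, in place of $q$, any calibrated predictor whose log loss is within $c_3/k$ of the minimum. If $\operatorname{diam}p^0\le3\varepsilon$, then $\operatorname{diam}p^t\le3\varepsilon$ for all $t$.*
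2. *The counting predictor $\tilde q(x)=(k\hat x+\bar p)/(k+1)$ is calibrated and has loss within $C/k$ of the minimum. Under it, every trajectory converges to*
$$\bar r+\frac{\varepsilon(k+1)}{1+\varepsilon k}\,(r-\bar r).$$

The counting predictor gives exactly the linear personalization rule of [1], with $\rho=k/(k+1)$. The two mechanisms can therefore be compared at equal context length.

| | Linear rule of [1] | Loss-minimizing model |
|---|---|---|
| Context for a stable equilibrium near $r$ | $\Theta(1/\varepsilon)$ | $\Theta(\log(1/\varepsilon))$ |
| Context for every trajectory to end near $r$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon^2)$ |
| Number of stable equilibria | one | can reach the $n$th Bell number |

The better predictor needs exponentially less context to keep diversity, and quadratically more to restore it.

## 6 Conclusions, Limitations and Future Work

When personalization is learned, its protective effect depends on the diversity that is still present. Sustaining diversity, making it robust and restoring it require contexts of order $\log(1/\varepsilon)$, $1/\varepsilon$ and $1/\varepsilon^2$, respectively.

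*Modeling assumptions.* Tokens are independent given the author, all authors share $\alpha$ and $\varepsilon$, and the model is retrained at every step. We have not optimized the dependence of the constants on $m$ and $\tau$.

*Worst-case minorities.* Proposition 7 is an existence result. It may require very many authors, placed very precisely. The critical mass of a randomly displaced minority remains open.

*Global dynamics and incentives.* Theorem 4 classifies stable equilibria but does not assert that every trajectory converges. It would also be natural to study the conformity game of [1] in this setting, where a small amount of over-conformity could carry a population across a threshold.

## Appendix A: Preliminaries

We use four standard facts. Let $u,u'\in\Delta_\tau$ and $d=|u-u'|\le\sqrt2$, and put

$$\Omega(u,u')=\sum_x\min\{P_u(x),P_{u'}(x)\}=1-\operatorname{TV}(P_u,P_{u'}).$$

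**(F1)** We have $\operatorname{KL}(u\|u')\le\chi^2(u\|u')\le d^2/\tau$. The Pinsker and Bretagnolle–Huber inequalities [14] therefore give

$$\operatorname{TV}(P_u,P_{u'})\le d\sqrt{k/\tau},\qquad \Omega(u,u')\ge\tfrac12e^{-kd^2/\tau}.$$

Expanding for one token and taking products gives $\chi^2(P_u\|P_{u'})\le e^{kd^2/\tau}-1$ and $\mathbb E_{u'}(P_u/P_{u'})^4\le e^{Ckd^2}$.

**(F2)** We have $\mathbb E_u|\hat X-u|^2\le1/k$. By Hoeffding's inequality, $P_u(|\hat X-u|>s)\le2m\,e^{-2ks^2/m}$.

**(F3)** If the coordinates of $h$ sum to zero, the derivative of $\log P_u(x)$ in direction $h$ is

$$S_u[h]=\sum_{t=1}^k\frac{h_{x_t}}{u_{x_t}}=k\sum_f\frac{(\hat x_f-u_f)h_f}{u_f}.$$

Under $P_u$ it has mean zero and variance at most $k|h|^2/\tau$. Also $|S_u[h]|\le(k/\tau)|\hat x-u|\,|h|$. We write $S_i$ for $S_{p_i}$.

**(F4)** By Chernoff's theorem [15], $\Omega(u,u')\le e^{-k\operatorname{Ch}(u,u')}$ and $-k^{-1}\log\Omega(u,u')\to\operatorname{Ch}(u,u')$. The convergence is uniform on $\Delta_\tau^2$, because these functions are Lipschitz uniformly in $k$. Taking $s=1/2$ in the definition gives $\operatorname{Ch}(u,u')\ge d^2/8$.

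Given $X$, draw $J\sim\pi(X)$ independently of $I$. Then $I$ and $J$ are conditionally i.i.d. given $X$, and $B_i(p)=\mathbb E[p_J\mid I=i]$. Define

$$v=B(p)-p,\qquad \mathcal E(p)=\mathbb E|p_I-q(X)|^2=\tfrac12\mathbb E|p_I-p_J|^2.$$

In this notation the update is

$$p^{t+1}=p^t+\alpha\big(\varepsilon(r-p^t)+\lambda v^t\big).\tag{3}$$

**Lemma 9.** *Along every trajectory:*

- *(a) $\bar v^t=0$, and so $\bar p^{\,t+1}-\bar r=(1-\alpha\varepsilon)(\bar p^{\,t}-\bar r)$;*
- *(b) $\|v^t\|^2\le\mathcal E(p^t)\le1/k$;*
- *(c) $\alpha\sum_{t<T}\mathcal E(p^t)\le2(1+\alpha\varepsilon T)$ for every $T$.*

*Proof.* Part (a) holds because $I$ and $J$ have the same law. In (b), the first inequality is Jensen's. The second holds because $q(X)=\mathbb E[p_I\mid X]$ has no larger mean squared error than $\hat X$.

For (c), Jensen's inequality and the law of total variance give

$$V(B(p))\le\mathbb E|q(X)-\bar p|^2=V(p)-\mathcal E(p).$$

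Since $V$ is convex and $0\le V\le1$, it follows that $V(p^{t+1})\le V(p^t)+\alpha\varepsilon-\alpha\lambda\mathcal E(p^t)$. Sum over $t$ and use $\lambda\ge1/2$. ∎

**Lemma 10.** *Fix a partition, and let $A(i)$ be the block of $i$. Let $B^\flat$ be the operator obtained by treating each block as a separate population, and put $R=B-B^\flat$. Then $\Pi B^\flat(p)=\Pi p$ identically.*

*Suppose that each block of $p$ has diameter at most $d\le2/\sqrt k$, and let $\chi=\max_i\Pr(J\notin A(i)\mid I=i)$. Then, for every tangent direction $h$,*

$$\|DB^\flat[h]-\Pi h\|_\infty\le Cd\sqrt k\,\|h\|_\infty,\qquad \|R\|_\infty\le\sqrt2\,\chi,\qquad \|DR[h]\|_\infty\le Ck\chi\|h\|_\infty.$$

*Proof.* The identity is Lemma 9(a) applied in each block. For the first estimate it suffices to treat a single block. Differentiating $B_i=\sum_xP_i(x)q(x)$ gives

$$DB_i[h]=\mathbb E_i\sum_j\pi_jh_j+\mathbb E_i\big[S_i[h_i]\,(q-p_i)\big]+\mathbb E_i\sum_j\pi_jS_j[h_j]\,(p_j-q).$$

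The mean of $\sum_j\pi_jh_j$ under $M$ is $\bar h$, and $\operatorname{TV}(P_i,M)\le Cd\sqrt k$ by (F1). So the first term is within $Cd\sqrt k\|h\|_\infty$ of $\bar h$. Since $|p_j-q|\le d$, (F3) bounds each of the other two terms by

$$d\,(k/\tau)\big(\mathbb E_i|\hat X-p_i|+d\big)\|h\|_\infty\le Cd\sqrt k\|h\|_\infty.$$

Now let $q^A$ be the predictor trained on block $A$ alone. For $i\in A$,

$$R_i=\sum_x\sum_{j\notin A}P_i(x)\pi_j(x)\,\big(p_j-q^A(x)\big).$$

The coefficients $P_i\pi_j$ sum to at most $\chi$. By (F3), their logarithmic derivatives and the derivative of $p_j-q^A$ are all $O(k\|h\|_\infty)$. Both remaining estimates follow. ∎

## Appendix B: Omitted Proofs from Section 3

### Proof of Proposition 1

Use the norm $N(h)=\max\{\|\Pi h\|_\infty,\|h-\Pi h\|_\infty\}$, which satisfies $\|h\|_\infty\le2N(h)$. The set $U_{\mathcal P}$ is compact and convex, and it is defined by $N(p-\Pi r)\le\gamma/\sqrt k$.

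**Confusion between blocks.** Let $p\in U_{\mathcal P}$ and $i\in A$. Then $|p_i-r_A|\le2/\sqrt k$, so $P_i$ is pointwise within a factor $e^{2\sqrt k/\tau}$ of $P_{r_A}$. Let $A'\ne A$. Bounding the posterior weight of $A'$ both by $1$ and by its ratio to the posterior weight of $A$ gives

$$P_i\sum_{j\in A'}\pi_j\le w_A^{-1}e^{6\sqrt k/\tau}\min\{P_{r_A},P_{r_{A'}}\}.$$

There are at most $1/\min_Aw_A$ blocks. Hence (F4) and (2) give $\chi\le\varepsilon e^{-(C_0-6/\tau)\sqrt k}$.

Each block has diameter at most $2\gamma/\sqrt k$. By Lemma 10, we can choose $\gamma$ small and then $C_0$ large so that, throughout $U_{\mathcal P}$,

$$\|DB^\flat[h]-\Pi h\|_\infty\le\tfrac14N(h),\qquad \|DR[h]\|_\infty\le\tfrac\varepsilon8N(h),\qquad \|R\|_\infty\le\varepsilon\gamma/\sqrt k.$$

Since $\Pi DB^\flat=\Pi$, it follows that

$$\|\Pi DB[h]\|_\infty\le(1+\tfrac\varepsilon8)N(h),\qquad \|(\mathrm{Id}-\Pi)DB[h]\|_\infty\le\tfrac12N(h).\tag{4}$$

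**Invariance and contraction.** Let $F(p)=\varepsilon r+\lambda B(p)$. By (4), $DF$ has $N$-norm at most $1-\varepsilon/2$ on $U_{\mathcal P}$. Also,

$$\|\Pi(F(p)-r)\|_\infty=\lambda\|\Pi(p-r)+\Pi R\|_\infty\le\lambda(1+\varepsilon)\gamma/\sqrt k\le\gamma/\sqrt k.$$

The profile $B(\Pi r)$ is constant on blocks. Integrating (4) along the segment from $\Pi r$ to $p$ therefore gives

$$\|(\mathrm{Id}-\Pi)F(p)\|_\infty\le\sqrt2\,\varepsilon+\tfrac12N(p-\Pi r)\le\gamma/\sqrt k.\tag{5}$$

So the update $(1-\alpha)\mathrm{Id}+\alpha F$ maps $U_{\mathcal P}$ into itself, and its derivative has norm at most $1-\alpha\varepsilon/2$. This proves existence, uniqueness, attraction and stability.

For the one-block partition, Lemma 9(a) gives $\bar p=\bar r$ at the equilibrium. Then (5) gives $\|p-\bar r\|_\infty\le2\sqrt2\,\varepsilon\le3\varepsilon$. ∎

### Proof of Proposition 2

Put $d'=\max\{d,1/\sqrt k\}$ and $\theta=\frac12e^{-kd'^2/\tau}$. For $c_1$ small, the hypothesis implies $\varepsilon\sqrt k\le\gamma/3$ and

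$$\sqrt2\,\varepsilon/\theta<\gamma/\sqrt k\le d'.$$

Every $q(x)$ lies in the convex hull of the current styles. If $d_s=\operatorname{diam}p^s\le d'$, then (F1) gives $|B_i-B_j|\le\operatorname{TV}(P_i,P_j)\,d_s\le(1-\theta)d_s$. Hence

$$d_{s+1}\le(1-\alpha\theta)d_s+\sqrt2\,\alpha\varepsilon\le d'.$$

By induction this holds for all $s\ge t$, so $\limsup_s d_s\le\sqrt2\,\varepsilon/\theta<\gamma/\sqrt k$. Since also $\bar p^{\,s}\to\bar r$, the trajectory enters $U_{\mathcal P}$ for the one-block partition. Proposition 1 now applies. ∎

### Proof of Theorem 3

**Part 1.** If $k\le(\tau/4)\log(1/\varepsilon)$, then every profile satisfies $\varepsilon\sqrt k\,e^{kd^2/\tau}\le\sqrt{\varepsilon k}$, because $d^2\le2$. This is below $c_1$ for small $\varepsilon$, so Proposition 2 applies.

**Part 2.** The claim about $p^{\rm mono}$ is part of Proposition 1. For the second equilibrium, divide $\Delta_\tau$ into $L=L(m,\delta)$ cells of diameter at most $\delta/4$, and put $\mu=\delta^2/(8L)$. Choose a partition that minimizes

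$$\|r-\Pi r\|^2+\mu|\mathcal P|.$$

Comparison with the partition into cells gives $\|r-\Pi r\|\le\delta/2$.

Merging blocks $A$ and $A'$ increases the first term by

$$\frac{w_Aw_{A'}}{w_A+w_{A'}}\,|r_A-r_{A'}|^2.$$

By minimality this is at least $\mu$. So, unless there is only one block, $\min_Aw_A\ge\mu/2$ and $\operatorname{sep}(\mathcal P)\ge\mu/8$. In either case (2) holds for $k\ge C\log(1/\varepsilon)$, and $\|p^{\mathcal P}-r\|\le\delta/2+2/\sqrt k\le\delta$.

**Part 3.** By (3) and Lemma 9(b),

$$\|p^{t+1}-r\|\le(1-\alpha\varepsilon)\|p^t-r\|+\alpha/\sqrt k.$$

Hence $\limsup_t\|p^t-r\|\le1/(\varepsilon\sqrt k)$. ∎

### Proof of Theorem 4

In this proof, constants may depend on the population and on $\kappa$. If $\kappa\operatorname{sep}(\mathcal P)>1$, then Proposition 1 applies for small $\varepsilon$, and $p^{\mathcal P}\to\Pi r$. The blocks are the level sets of $\Pi r$, so different partitions give different equilibria.

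Conversely, take a sequence $\varepsilon\to0$ with equilibria $p$ that are not unstable. It suffices to show that, along a subsequence, $p=p^{\mathcal P}$ for some partition with $\kappa\operatorname{sep}(\mathcal P)>1$.

**Step 1: the authors form blocks.** Put $d_{ij}=|p_i-p_j|$. Pass to a subsequence on which every $\sqrt k\,d_{ij}$ converges in $[0,\infty]$. Finiteness of the limit is an equivalence relation, and we let $\mathcal P$ be its partition.

Lemma 9(c) with $T\to\infty$ gives $\mathcal E\le2\varepsilon$. Keeping only two authors in the definition of $\mathcal E$ gives

$$2\varepsilon\ge\sum_x\big(w_iP_i|p_i-q|^2+w_jP_j|p_j-q|^2\big)\ge c\,d_{ij}^2\,\Omega(p_i,p_j)\ge c\,d_{ij}^2e^{-kd_{ij}^2/\tau}.$$

Within a block this yields $d_{ij}=O(\sqrt\varepsilon)$. Between blocks it yields $e^{-kd_{ij}^2/\tau}\le C\varepsilon k$, and hence $d_{ij}\ge c$.

If there is only one block, then $\bar p=\bar r$ implies $p\in U_{\mathcal P}$, and we are done. Assume from now on that there are several.

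Let $\sum'$ denote summation over ordered pairs $(i,j)$ in different blocks and over all $x$. Put

$$c_{ij}(x)=M\pi_i\pi_j=\frac{w_iw_jP_iP_j}{M},\qquad \pi_A=\sum_{l\in A}\pi_l,\qquad Z=\sum\nolimits'c_{ij}=\Pr\big(A(I)\ne A(J)\big).$$

Then $Z\le C\mathcal E=O(\varepsilon)$ and $\chi\le CZ$. For $i\in A$ and $j\notin A$,

$$Z\ge\sum_xM\pi_A(1-\pi_A)\ge\tfrac12\sum_x\min\{w_iP_i,w_jP_j\}\ge c\,\Omega(p_i,p_j).\tag{6}$$

By Lemma 10, we can write $DB=\Pi+H$ with $\|H\|\to0$ and $\|\Pi H\|=O(kZ)$.

**Step 2: $\operatorname{tr}(\Pi H\Pi)\ge ckZ$.** The operator $\Pi H$ is the derivative of $\Pi v$. By the symmetry of $c_{ij}$,

$$(\Pi v)_A=\frac1{w_A}\sum_{i\in A,\,j\notin A}\sum_xc_{ij}(x)(p_j-p_i).$$

Translate all styles in $A$ in a tangent direction $h$. The logarithmic derivative of $c_{ij}$ is

$$S_i[h]-\sum_{l\in A}\pi_lS_l[h]=(1-\pi_A)S_i[h]+O(k\sqrt\varepsilon\,|h|).$$

The map $h\mapsto S_i[h]\,(p_j-p_i)$ has trace $S_i[p_j-p_i]$. Summing over blocks gives

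$$\operatorname{tr}(\Pi H\Pi)=\sum\nolimits'\frac{c_{ij}\,(1-\pi_{A(i)})}{w_{A(i)}}\,S_i[p_j-p_i]+O(Z).\tag{7}$$

With $\psi(y)=y-1-\log y\ge0$, split the score as

$$S_i[p_j-p_i]=\log\frac{P_j}{P_i}+\Psi_{ij},\qquad \Psi_{ij}(x)=\sum_{t=1}^k\psi\Big(\frac{p_{j,x_t}}{p_{i,x_t}}\Big).$$

We have $c_{ij}\log(P_j/P_i)\ge-c_{ij}P_i/P_j\ge-CM\pi_i$. Since $\sum_xM\pi_i(1-\pi_{A(i)})\le Z$, the logarithmic terms contribute at least $-CZ$ to (7).

We next show that $\Psi_{ij}$ is almost always of order $k$. Let $s$ attain the minimum in $\operatorname{Ch}(p_i,p_j)$. Since $d_{ij}\ge c$, some feature $f$ has $\psi(p_{jf}/p_{if})\ge c$. Hence, for a constant $c'>0$,

$$\sum_fp_{if}^{1-s}p_{jf}^{s}\,e^{-\psi(p_{jf}/p_{if})}\le e^{-\operatorname{Ch}(p_i,p_j)-2c'}.$$

Using $c_{ij}\le\min\{P_i,P_j\}\le P_i^{1-s}P_j^s$, we obtain

$$\sum_{x:\,\Psi_{ij}\le c'k}c_{ij}\le\sum_xP_i^{1-s}P_j^s\,e^{c'k-\Psi_{ij}}\le e^{-k(\operatorname{Ch}(p_i,p_j)+c')}=o(Z).$$

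The last step uses (6) and (F4).

Finally, $(1-\pi_{A(i)})+(1-\pi_{A(j)})\ge1$ for $i,j$ in different blocks. So $\sum'c_{ij}(1-\pi_{A(i)})\ge Z/2$. The terms $\Psi_{ij}$ therefore contribute at least $c'k(Z/2-o(Z))$ to (7), which proves the claim.

**Step 3: stability forces separation.** Since $\|H\|\to0$ in a fixed dimension, the spectral subspace of $\Pi+H$ for the eigenvalues near $1$ is the graph of a linear map $L:\operatorname{ran}\Pi\to\ker\Pi$ with $\|L\|\to0$. On this subspace $DB$ is similar to $h\mapsto h+\Pi H(h+Lh)$. The trace of this map is

$$\dim\operatorname{ran}\Pi+\operatorname{tr}(\Pi H\Pi)+o(kZ).$$

So $DB$ has an eigenvalue with real part at least $1+ckZ$. The Jacobian of (1) then has an eigenvalue with real part at least $1-\alpha\varepsilon+\alpha\lambda ckZ$. Because $p$ is not unstable, $Z=O(\varepsilon/k)$.

At equilibrium, $\Pi(p-r)=(\lambda/\varepsilon)\Pi v=O(Z/\varepsilon)=O(1/k)$. Together with Step 1, this shows that $p\in U_{\mathcal P}$ and $p\to\Pi r$.

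By (6), $\Omega(p_i,p_j)=O(\varepsilon)$ between blocks, so (F4) gives $\kappa\operatorname{sep}(\mathcal P)\ge1$. Equality is excluded by assumption. Uniqueness in Proposition 1 now gives $p=p^{\mathcal P}$. ∎

## Appendix C: Omitted Proofs from Section 4

The undisplaced members of community $a$ share one style $y_a^t$ at all times. We call this group the *core* of the community. Put $W=\frac12\min_aW_a$. In Propositions 6 and 7 we may assume $\eta\le W$, so every core has weight $W_a'\ge W$.

### Proof of Proposition 6

Put $\delta=\frac1{10}\min_{a\ne b}|z_a-z_b|$, and let $K_s$ be the union of the closed balls of radius $s$ about the points $z_b$. We prove by induction on $t$ that $|y_b^t-z_b|\le\delta$ for all $b$, obtaining the stated bound along the way. Assume that this holds up to time $t$.

Fix $a$ and a smooth map $\varphi:\mathbb R^m\to\mathbb R^m$ such that $\varphi(u)=u-z_a$ for $|u-z_a|\le4\delta$ and $\varphi(u)=0$ for $|u-z_a|\ge5\delta$. It is affine on each ball of $K_{4\delta}$. Define

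$$\Phi^t=\sum_iw_i\varphi(p_i^t).$$

Whenever every core is within $4\delta$ of its preferred style,

$$\Phi^t=W_a'(y_a^t-z_a)+O(\eta).\tag{8}$$

**Interactions away from the cores.** Let $\mathcal B$ be the event that $p_I\notin K_{2\delta}$ or $|p_I-p_J|>\delta$. By (F2),

$$\Pr(|p_I-p_J|>\delta)\le2\Pr(|\hat X-p_I|>\delta/2)\le Ce^{-ck}\le\varepsilon^2,$$

provided that the constant in $k\ge C\log(1/\varepsilon)$ is large. On the rest of $\mathcal B$, both styles lie outside $K_\delta$, so both authors are displaced. Using $|p_I-p_J|^2\le2|p_I-\hat X|^2+2|p_J-\hat X|^2$ gives

$$\Xi:=\mathbb E\big[|p_I-p_J|^2\,\mathbf 1_{\mathcal B}\big]\le4\eta/k+2\varepsilon^2.$$

**One step of $\Phi$.** By (3), author $i$ moves by $\alpha\zeta_i$, where $\zeta_i=\varepsilon(r_i-p_i)+\lambda v_i$. We expand $\varphi$ to first order and bound the three resulting terms.

The preference term is

$$\sum_iw_iD\varphi(p_i)(r_i-p_i)=-W_a'(y_a^t-z_a)+O(\eta)=-\Phi^t+O(\eta).$$

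By exchangeability of $I$ and $J$, the interaction term is

$$\sum_iw_iD\varphi(p_i)v_i=\tfrac12\,\mathbb E\big[(D\varphi(p_I)-D\varphi(p_J))(p_J-p_I)\big].$$

The integrand vanishes off $\mathcal B$, so this is $O(\Xi)$.

The Taylor remainder of author $i$ is $O(\alpha|\zeta_i|^2)$, and $|\zeta_i|^2\le4\varepsilon^2+2\,\mathbb E[|p_J-p_I|^2\mid I=i]$. Authors outside $K_{2\delta}$ therefore contribute $O(\alpha(\varepsilon^2+\Xi))$ in total.

For an author inside $K_{2\delta}$, the remainder vanishes unless $|\zeta_i|>2\delta$. For small $\varepsilon$, that requires $\Pr(|p_J-p_I|>\delta\mid I=i)\ge\delta/3$. By Markov's inequality, such authors have total weight $O(\varepsilon^2)$.

Combining these estimates,

$$\Phi^{t+1}=(1-\alpha\varepsilon)\Phi^t+O\Big(\alpha\varepsilon\Big(\eta+\frac\eta{\varepsilon k}+\varepsilon\Big)\Big).$$

The same recursion holds at all earlier times, and $\Phi^0=O(\eta)$. Thus $|\Phi^{t+1}|\le C(\eta+\eta/(\varepsilon k)+\varepsilon)$, with $C$ independent of $t$.

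**Closing the induction.** By Lemma 9(b), a core moves by at most $\sqrt2\,\varepsilon+(Wk)^{-1/2}\le\delta$ in one step. So (8) holds at time $t+1$, and

$$|y_a^{t+1}-z_a|\le C\Big(\eta+\frac\eta{\varepsilon k}+\varepsilon\Big).$$

This is at most $\delta$ when $c$ and $\varepsilon_0$ are small. ∎

### Proof of Proposition 7

Fix a piecewise linear curve $\Gamma_0:[0,1]\to\Delta_\tau$, of speed at most $2\ell$, with $\Gamma_0(s_a)=z_a$ for some parameters $s_1,\dots,s_\ell$. Given a Borel probability measure $\nu$ on $[0,1]$, take weight $\eta$ from community 1 and start it at $\Gamma_0(s)$, with $s\sim\nu$. The remaining authors form the cores.

We temporarily allow $\nu$ to have infinite support. The dynamics and Lemma 9 are unchanged when sums over authors become integrals.

Let $q_t$ be the predictor at time $t$, and put $g_t(u)=\mathbb E_uq_t(X)$. For every $s\in[0,1]$ define

$$\Gamma_{t+1}(s)=(1-\alpha)\Gamma_t(s)+\alpha\varepsilon z_1+\alpha\lambda\,g_t(\Gamma_t(s)).$$

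At time $t$ the minority lies on the curve $\Gamma_t$. Each $q_t(x)$ is a ratio of integrals of polynomials, with denominator at least $\tau^k$. By induction on $t$, the quantities $q_t$, $y_a^t$ and $\Gamma_t(s)$ are jointly continuous in $(\nu,s)$, where $\nu$ carries the weak topology.

**Step 1: for a suitable $\nu$, the curve shrinks.** Put $e_t(u)=\mathbb E_u|q_t(X)-u|^2$. We have $Dg_t(u)[h]=\mathbb E_u[S_u[h]\,(q_t-u)]$, so (F3) and the Cauchy–Schwarz inequality give

$$\|Dg_t(u)\|\le\sqrt{k\,e_t(u)/\tau}\le\tfrac14+\tfrac k\tau e_t(u).$$

Fix a horizon $T$ and define

$$\Lambda_\nu(s)=\prod_{t<T}\Big(1-\tfrac34\alpha+\tfrac{\alpha k}\tau\,e_t(\Gamma_t(s))\Big),\qquad L_\nu=\int_0^1\Lambda_\nu(s)\,ds.$$

By the chain rule, the length of $\Gamma_T$ is at most $2\ell L_\nu$.

The function $\Lambda_\nu(s)$ is positive and jointly continuous. Hence

$$\nu\longmapsto L_\nu^{-1}\Lambda_\nu(s)\,ds$$

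is a continuous map from the compact convex set of probability measures on $[0,1]$ to itself. By the Schauder–Tychonoff theorem it has a fixed point, which we now take as $\nu$.

The relative entropy of $\nu$ with respect to Lebesgue measure is $\int\log(\Lambda_\nu/L_\nu)\,d\nu$, and it is nonnegative. Also $\eta\int e_t(\Gamma_t)\,d\nu\le\mathcal E(p^t)$. Using $\log(1+y)\le y$ and Lemma 9(c),

$$\begin{aligned}\log L_\nu\le\int\log\Lambda_\nu\,d\nu&\le-\tfrac34\alpha T+\frac{k}{\tau\eta}\,\alpha\sum_{t<T}\mathcal E(p^t)\\&\le-\tfrac34\alpha T+\frac{2k}{\tau\eta}(1+\alpha\varepsilon T)\le-\tfrac12\alpha T+\frac{2k}{\tau\eta}.\end{aligned}$$

The last inequality uses $\eta\ge8\varepsilon k/\tau$. This bound holds for every $T$ and its fixed point. We choose $T$ so large that $\Gamma_T$ has length at most $1/\sqrt k$.

**Step 2: the cores stay attached.** We show that there is a constant $R_*$ such that, for every $\nu$, $a$ and $t$,

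$$|\Gamma_t(s_a)-y_a^t|\le R_*/\sqrt k.\tag{9}$$

Fix $a$. For $G\subseteq[\ell]$ containing $a$, let

$$\Sigma_t(G)=\{\Gamma_t(s_a)\}\cup\{y_b^t:b\in G\},\qquad d_t(G)=\sqrt k\,\operatorname{diam}\Sigma_t(G).$$

Suppose that $d_t(G)\le R$ for some number $R\ge1$. We suppress the time index where no confusion arises. Let $q^G$ be the predictor trained only on the cores in $G$, and let $\pi_{\rm out}(x)$ be the posterior weight of all other authors. By the Cauchy–Schwarz inequality,

$$|q-q^G|\le\sqrt{\pi_{\rm out}}\;Y,\qquad Y^2=\mathbb E\big[|p_J-q^G(X)|^2\mid X\big].$$

Since $|q^G-y_a|\le R/\sqrt k$, Lemma 9(b) gives $\mathbb E_{y_a}Y^2\le(4/W+2R^2)/k$.

For $u\in\Sigma_t(G)$, change measure from $P_u$ to $P_{y_a}$. Hölder's inequality with exponents $4,4,2$, together with (F1), gives

$$\mathbb E_u|q-q^G|\le\frac{C_R}{\sqrt k}\,\big(\mathbb E_{y_a}\pi_{\rm out}\big)^{1/4}.\tag{10}$$

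Here $C_R$ depends only on $R$, $m$, $\tau$ and $W$.

In particular, using $\pi_{\rm out}\le1$ and $\varepsilon\sqrt k\le1$, the point $\Gamma_t(s_a)$ moves by at most $C_R'/\sqrt k$ in the next step. By Lemma 9(b), so does every core, after enlarging $C'_R$. We now distinguish two cases, using a large number $R'=R'(R)$.

*Case 1: every core outside $G$ is at distance at least $R'/\sqrt k$ from $y_a$.* The minority has weight $\eta$, and $\Pr(|p_I-p_J|\ge R'/\sqrt k)\le2/R'^2$ by Lemma 9(b). Hence

$$\mathbb E_{y_a}\pi_{\rm out}\le\frac{\eta+2/R'^2}{W}.$$

Put $\theta=\frac12e^{-R^2/\tau}$. For $u,u'\in\Sigma_t(G)$, (F1) gives $|\mathbb E_uq^G-\mathbb E_{u'}q^G|\le(1-\theta)R/\sqrt k$. Combining this with (10),

$$d_{t+1}(G)\le(1-\alpha\theta)R+\alpha\Big(\sqrt2\,\varepsilon\sqrt k+2C_R\Big(\frac{\eta+2/R'^2}{W}\Big)^{1/4}\Big)\le R.$$

The last inequality holds if $R'$ is large and $\eta$ and $\varepsilon\sqrt k$ are small, all in terms of $R$.

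*Case 2: some core $b\notin G$ is within $R'/\sqrt k$ of $y_a$.* Then

$$d_{t+1}(G\cup\{b\})\le R^+:=R+R'+2C_R'.$$

Set $R_1=1$ and $R_{j+1}=R_j^+$. Choose $\eta_0$ and $c_2$ so that the conclusion of Case 1 holds for $R=R_1,\dots,R_\ell$. Initially $d_0(\{a\})=0$. By induction, at every time some $G\ni a$ satisfies $d_t(G)\le R_{|G|}$. Case 2 cannot occur when $G=[\ell]$, so (9) holds with $R_*=R_\ell$.

**Step 3: passing to a finite population.** Replace $\nu$ by a weakly close measure of finite support. By continuity, we can do this so that $\Gamma_T$ has diameter at most $2/\sqrt k$. The result is a finite realization with displaced weight at most $\eta$, and (9) gives

$$\operatorname{diam}p^T\le(2R_*+2)/\sqrt k.$$

If $c_2\le c_1e^{-(2R_*+2)^2/\tau}$, Proposition 2 shows that its trajectory converges to $p^{\rm mono}$. ∎

### Proof of Theorem 5

The number $V(r)>0$ depends only on the community structure. Apply Theorem 3 with $\delta=\frac12\sqrt{V(r)}$, and take $3\varepsilon_0<\delta$.

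In the first range, the trajectory from $p^0=r$ collapses, so $\eta^*=0$. In the third range, a collapsing trajectory would give $\sqrt{V(r)}=\|r-\bar r\|\le\delta+3\varepsilon$, which is impossible. So $\eta^*=\infty$.

In the middle range, Proposition 6 keeps the cores a constant distance apart whenever $\eta\le c\min\{1,\varepsilon k\}$. This proves the lower bound.

For the upper bound, if $8\varepsilon k/\tau\le\eta_0$, then Proposition 7 gives $\eta^*\le8\varepsilon k/\tau$. Otherwise $\min\{1,\varepsilon k\}$ is bounded below by a constant. In that case, start all authors at one common style. This trajectory collapses by Proposition 2, so $\eta^*\le1$. ∎

## Appendix D: Omitted Proofs from Section 5

### Proof of Proposition 8

**Part 1.** Calibration preserves the recursion for the mean in Lemma 9(a), so $\bar p^{\,t}\in\Delta_\tau$. Suppose that $d=\operatorname{diam}p^t\le3\varepsilon$. For small $c_3$, all styles then lie in $\Delta_{\tau/2}$, where (F1) applies with $\tau/2$ in place of $\tau$. For the exact minimizer,

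$$|B_i-B_j|\le\operatorname{TV}(P_i,P_j)\,d\le C\sqrt k\,d^2\le Cc_3\,d.$$

Let $\xi=\tilde q-q$. The excess loss equals $\mathbb E\operatorname{KL}(q(X)\|\tilde q(X))$, so Pinsker's inequality gives $\mathbb E|\xi|^2\le2c_3/k$. Calibration gives $\mathbb E\xi=0$. By convexity and (F1), $\chi^2(P_i\|M)\le Ckd^2$. Therefore

$$|\mathbb E_i\xi|=\Big|\mathbb E\Big[\Big(\frac{P_i}M-1\Big)\xi\Big]\Big|\le\sqrt{\chi^2(P_i\|M)\,\mathbb E|\xi|^2}\le C\sqrt{c_3}\,d.$$

For small $c_3$, the suggested styles thus have diameter at most $d/2$. Hence

$$\operatorname{diam}p^{t+1}\le(1-\alpha)d+\alpha\big(\sqrt2\,\varepsilon+d/2\big)\le3\varepsilon.$$

**Part 2.** We have $\mathbb E_i\tilde q(X)=\rho p_i+(1-\rho)\bar p$ with $\rho=k/(k+1)$. So $\tilde q$ is calibrated and $\bar p^{\,t}\to\bar r$. The centered profile satisfies

$$p^{t+1}-\bar p^{\,t+1}=(1-\alpha+\alpha\lambda\rho)(p^t-\bar p^{\,t})+\alpha\varepsilon(r-\bar r).$$

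As in [1], it converges to $\frac{\varepsilon}{1-\lambda\rho}(r-\bar r)$, and $\frac{\varepsilon}{1-\lambda\rho}=\frac{\varepsilon(k+1)}{1+\varepsilon k}$.

The excess loss is at most

$$\mathbb E\operatorname{KL}(p_I\|\tilde q(X))\le\mathbb E\,\frac{|p_I-\tilde q(X)|^2}{\min_f\tilde q_f(X)}.$$

The numerator is bounded and has mean $O(1/k)$. The denominator is always at least $\tau/(k+1)$. By (F2), it is at least $\tau/2$ outside an event of probability $Ce^{-ck}$. The excess loss is therefore $O(1/k)$. ∎
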